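\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\title{Resolution limits for sign-constrained regression on planar networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\mb}{\mathbf}
\newcommand{\Sh}{\hat{\mb\Sigma}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\maketitle

\begin{abstract}
In network tomography, non-negative losses at the $p$ internal nodes of a flow network are to be located from measurements at its $n$ leaves. The known error bounds for non-negative least squares are logarithmic in $p$ under a positive eigenvalue condition and a compatibility condition. We show that, on planar networks with Gaussian noise, no estimator locates losses at a logarithmic cost. If the positive eigenvalue is bounded away from zero, any $m$ internal nodes of a planar network include two with correlation at least $1-Cn/m$. Locating a single loss among a fixed fraction of the nodes then requires a signal-to-noise ratio of order $\sqrt{p/n}$. If only the signs of the losses are known, testing a node for a loss requires a ratio of order $(p/n)^2$, up to logarithms, at half of the nodes. Explicit planar networks attain both exponents. If flow is split equally, the two conditions can hold together on a planar network only for supports inside a fixed set of at most $6n$ nodes. Prediction is easier: on planar networks that satisfy the positive eigenvalue condition, non-negative least squares obeys an error bound that does not involve $p$.
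\end{abstract}

\section{Introduction}

A sign constraint can take the place of a penalty in high-dimensional regression. Given observations $\mb Y\in\mathbb R^n$ and an $n\times p$ design $\mb X$, a non-negative least squares (NNLS) estimator is any
\[ \hat\beta\;\in\;\mbox{argmin}_{\beta\ge0}\;\|\mb Y-\mb X\beta\|_2^2 . \]
\citet{M} and \citet{SH} showed that it recovers sparse vectors at rates comparable to those of the Lasso, with no tuning parameter. They need a \emph{Positive Eigenvalue Condition} together with a compatibility or restricted eigenvalue condition. When the constants in these conditions are fixed, a single non-zero coefficient is located as soon as the signal-to-noise ratio is of order $\sqrt{\log p}$. Related guarantees for random binary designs are given in \citet{KJ}.

The application in \citet{M} is network tomography. Flow passes through a directed acyclic graph, some internal nodes lose part of it, and the shortfall is measured at the leaves. Column $k$ of the design records how the flow through node $k$ is distributed over the leaves. Nodes that share a leaf are positively correlated, which makes the Positive Eigenvalue Condition natural. The simulated networks have a further property that plays no part in the theory: their edges do not cross. We ask how many nodes $n$ leaves can monitor in such a network, if both the network and the estimator are chosen as well as possible.

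The cost turns out to be polynomial in $p/n$. For a fixed positive eigenvalue, locating a single loss among a fixed fraction of the nodes of a planar network requires a signal-to-noise ratio of order $\sqrt{p/n}$. If we know the signs of the losses but not their number, a valid test for a loss requires, at half of the nodes, a ratio of order $(p/n)^2$ up to logarithms. These bounds allow any depth, any degrees and any splitting proportions, and both exponents are attained. On the best planar networks, relying on signs instead of sparsity thus raises the required ratio to its fourth power, up to logarithms.

Minimax lower bounds for general designs \citep{RWY,V,CD} are logarithmic in $p$ unless the sparsity times $\log p$ is comparable to $n$, so they cannot detect this effect. In compressed sensing over graphs \citep{XMT} the experimenter chooses the probing paths, whereas here the flow determines the design. Polynomial noise amplification is familiar from super-resolution of positive sources \citep{MC}, where it comes from a specific band-limited kernel. Closest in spirit are bounds on the neighbourhood complexity of planar graphs: the distances to $n$ fixed vertices, truncated at $t$, form only $O(t^4n)$ different vectors \citep{JR}. Flow distributions can take arbitrarily many values even for $n=2$, so we bound their packing numbers instead. We know of no earlier bound of this kind.

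The proofs use that every node lies in the convex hull of its children, as in the embeddings of \citet{T}. The columns of a planar network therefore lie on a polyhedral saddle surface, and we bound the area of its projection to the unit sphere. For classical inequalities between area and curvature, see \citet{BZ}. We borrow the corner count of \citet{B} and \citet{GGT}, the measurement of angles by random linear functions \citep{Mi,B}, and the random deletion argument of \citet{CS}.

Section~\ref{sec:notation} describes the model and three examples. The lower bounds and their sharpness are stated in Section~\ref{sec:main}, and two consequences for NNLS in Section~\ref{sec:nnls}. The proofs are collected in the appendix.

\section{Notation and Assumptions}\label{sec:notation}

A \emph{flow network} is a finite directed acyclic graph. The nodes without children are the leaves $1,\ldots,n$, and the other $p$ nodes are internal. An internal node $v$ passes fractions $w_{vk}>0$ of its flow, summing to one, to its children $k$. The network has \emph{equal splitting} if $w_{vk}$ depends only on $v$. The flow through a node is distributed over the leaves according to the probability vector
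\begin{equation}\label{eq:mean}
x_i=e_i\quad\mbox{for a leaf } i,\qquad x_v=\sum_k w_{vk}\,x_k\quad\mbox{for an internal node } v ,
\end{equation}
where $e_i$ is a coordinate vector. Put $u_v=x_v/\|x_v\|_2$. The standardized design $\mb X$ has a column $\sqrt n\,u_k$ for every internal node $k$. The entries $\Sh_{jk}=u_j^Tu_k$ of $\Sh=n^{-1}\mb X^T\mb X$ are called correlations.

We observe $\mb Y=\mb X\beta^*+\varepsilon$ with $\beta^*\ge0$ and $\varepsilon\sim\mathcal N(0,\sigma^2I)$. The signal-to-noise ratio $\lambda=\|\mb X\beta^*\|_2/\sigma$ does not depend on how the columns are scaled. If the only loss is at node $j$, then $\mb Y$ has distribution $P_j=\mathcal N(\lambda\sigma u_j,\sigma^2I)$. The extent to which losses elsewhere can imitate a loss at $j$ is measured by
\[ \tau_j:=\min\Big\{\big\|u_j-\sum_{k\ne j}\beta_ku_k\big\|_2:\beta\ge0\Big\}, \]
where the sum runs over internal nodes. For $q\neq 0$,
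\begin{equation}\label{eq:dual}
q^Tu_k\le0\ \mbox{ for all internal } k\ne j\quad\Longrightarrow\quad \tau_j\ge q^Tu_j/\|q\|_2 .
\end{equation}
If $\tau_j>0$, the residual of the minimizer is such a vector $q$ and gives equality.

We write $\circ$ for the entrywise product, $\Phi$ for the standard normal distribution function and $C$ for universal constants. We often use that $g^Ty$ and $g^Tz$, for a standard Gaussian vector $g$ and non-zero $y,z$, have opposite signs with probability $\angle(y,z)/\pi$.

\subsection{Planarity}

\begin{assumption}[Planarity]
The underlying undirected graph of the network is planar.
\end{assumption}

The leaves may lie anywhere in the drawing. The networks simulated in \citet{M} are planar and have equal splitting.

\subsection{Positive eigenvalue and compatibility conditions}

\begin{assumption}[Positive Eigenvalue Condition]
For some $\nu>0$, we have $\beta^T\Sh\beta\ge\nu\|\beta\|_1^2$ for all $\beta\ge0$.
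\end{assumption}

Necessarily $\nu\le1$, and the condition holds if all correlations are at least $\nu$. Every flow network satisfies it with $\nu=1/n$, because the entries of each $u_k$ sum to at least one.

The compatibility condition for a support $S$ asks for a positive lower bound on
\[ \phi(L,S):=\min\Big\{|S|\,\frac{\beta^T\Sh\beta}{\|\beta\|_1^2}:\ \beta\ne0,\ \|\beta_{S^c}\|_1\le L\|\beta_S\|_1\Big\}. \]
The arXiv version of \citet{M} uses $L=4/\nu$. The restricted eigenvalue condition of \citet{SH} uses the same set of vectors with $L=3/\nu$.

The following three networks have equal splitting. The first shows what is possible without planarity. The other two will be extremal among planar networks.

\paragraph{Example I: random connections.}
Join each internal node to each leaf independently with probability $1/2$, and let $\log p=o(n)$. By Hoeffding's inequality, with probability tending to one, all correlations between distinct nodes are $1/2+o(1)$ and all $\mb 1^Tu_k/\sqrt n$ are $2^{-1/2}+o(1)$. Taking $q=u_j-\mb 1/\sqrt n$ in (\ref{eq:dual}) then gives $\tau_j\ge1/4$ for all $j$.

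\paragraph{Example II: subdivided triangles.}
Take three nodes, each with two children: a common leaf $0$ and a leaf of its own. Draw them as the corners of a triangular region, with the leaves outside. Just inside each side, place a new node whose children are the two ends of that side. The remaining hexagon divides into four triangular regions, and we repeat the step in each of them, for $d\ge1$ rounds in total. Finally, glue $B\ge1$ copies together at leaf $0$. The network is planar, with $n=3B+1$ and $p=B(4^d+2)$.

\paragraph{Example III: parabolas.}
Draw the same three starting nodes as a triple in a row, with the leaves below. Above a triple $(P,Q,R)$, add a node $P'$ with children $P,Q$, a node $R'$ with children $Q,R$, and a \emph{middle node} $M$ with children $P',R'$. Repeat with the triples $(P,P',M)$ and $(M,R',R)$, for $d\ge1$ rounds in total. This is de Casteljau's subdivision of a parabola. All middle nodes remain accessible from above. Put one more leaf above the drawing, and for each middle node add a \emph{target node} whose children are that middle node and the new leaf. Glue $B\ge1$ copies together at leaf $0$. The network is planar, with $n=4B+1$ and $p=B(4\cdot2^d-1)$.

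\section{Main Results}\label{sec:main}

In Example I, nearly exponentially many nodes have pairwise correlations close to $1/2$. Our first result shows that, for fixed $\nu$, a planar network has room for only $O(n)$ such nodes. It also tolerates some crossing edges.

\begin{theorem}\label{th:corr}
Assume that the Positive Eigenvalue Condition holds with $\nu>0$ and that the network becomes planar after deleting $r\ge0$ edges. Then any $m\ge2$ internal nodes include two nodes $j\ne k$ with
\[ \Sh_{jk}\;\ge\;1-\frac{600\,(n+r)}{\sqrt\nu\;m}. \]
\end{theorem}

The $m$ nodes are arbitrary. The remaining nodes may be far more numerous and may serve only to route the flow in a helpful way. The theorem limits every estimator, even one that knows the number and the size of the losses.

\begin{corollary}\label{co:locate}
Under the assumptions of Theorem~\ref{th:corr}, let $J$ be a set of $m$ internal nodes. Every estimator $\hat\jmath$ of the location of a single loss satisfies
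\[ \frac1m\sum_{j\in J}P_j(\hat\jmath=j)\;\le\;\frac1m+28\,\lambda\,\nu^{-1/4}\sqrt{\frac{n+r}{m}} . \]
\end{corollary}

Let $\nu$ be fixed and $m$ proportional to $p$. Fano's inequality shows that $\lambda^2$ must be of order at least $\log p$ for any design. On a planar network, reliable location therefore needs $\lambda$ of order at least $\sqrt{p/n+\log p}$. Conversely, success at $\lambda=O(\sqrt{\log p})$ forces $n+r$ to be of order at least $p/\log p$.

NNLS is given the signs of the losses but not their number. With this information alone, a loss at $j$ has to be distinguished from all combinations of losses elsewhere, and the limit is more severe.

\begin{theorem}\label{th:cone}
In a planar network, any $m\ge1$ internal nodes include a node $j$ with
\[ \tau_j\;\le\;C\,(n/m)^2\log^4(2m). \]
\end{theorem}

\begin{corollary}\label{co:test}
The largest power under $P_j$ of a level-$\eta$ test of $H_j:\beta^*\ge0,\ \beta^*_j=0$ is $\Phi(\Phi^{-1}(\eta)+\lambda\tau_j)$. In a planar network, for at least half of the internal nodes, this is at most
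\[ \eta+C\lambda\,(n/p)^2\log^4(2p). \]
\end{corollary}

Any rule for reporting faulty nodes, such as thresholding or ranking the NNLS coefficients, defines a test of $H_j$. At half of the nodes, a rule that rarely reports the node wrongly will also rarely find a true loss there, unless $\lambda$ is of order at least $(p/n)^2/\log^4(2p)$. Neither this exponent nor the one in Corollary~\ref{co:locate} can be improved.

\begin{theorem}\label{th:sharp}
\emph{(a)} In Example II, all correlations are at least $1/2$. There is a set $J$ of at least $p/2$ nodes with pairwise correlations at most $1-n/(64p)$. If $\lambda\ge C\sqrt{p/n+\log p}$, the estimator $\hat\jmath=\mathrm{argmax}_{k\in J}\,u_k^T\mb Y$ satisfies $P_j(\hat\jmath=j)\ge0.9$ for every $j\in J$.

\emph{(b)} In Example III, all correlations are at least $1/6$, and at least $p/7$ nodes have $\tau_j\ge(n/p)^2/64$.
\end{theorem}

\section{Consequences for Non-negative Least Squares}\label{sec:nnls}

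The lower bounds imply that the assumptions behind the known recovery results must break down on large planar networks. Examples II and III show that the Positive Eigenvalue Condition can hold with a fixed constant. With equal splitting, the compatibility constant is in fact exactly zero for most supports once $p$ is much larger than $n$.

\begin{theorem}\label{th:compat}
Assume that the network is planar, has equal splitting and satisfies the Positive Eigenvalue Condition with $\nu>0$. There is a set $J_0$ of at most $6n$ internal nodes such that $\phi(L,S)=0$ for all $S\not\subseteq J_0$ and all $L\ge3/\sqrt\nu$.
\end{theorem}

This covers both $L=4/\nu$ and $L=3/\nu$. In particular, a condition that is required for all supports of a given size fails on every such network with $p>6n$.

The strong correlations that hinder location are helpful for prediction. The slow-rate bound in Theorem~1 of \citet{SH} grows with $\log p$. On planar networks the dependence on $p$ can be removed.

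\begin{theorem}\label{th:pred}
Assume that the network is planar and satisfies the Positive Eigenvalue Condition with $\nu>0$. Let $0<\eta<1$ and $K^2=C\log(2n/\eta)$. With probability at least $1-\eta$,
\[ \frac1n\|\mb X(\hat\beta-\beta^*)\|_2^2\;\le\;\frac{4K\sigma\|\beta^*\|_1}{\sqrt{\nu n}}+\frac{K^2\sigma^2}{\nu n}. \]
\end{theorem}

\section{Discussion}

On a planar flow network with a fixed positive eigenvalue, the sign constraint controls the prediction error however many nodes there are. Locating losses at a signal-to-noise ratio of order $\sqrt{\log p}$ is different, and needs a number of leaves that is nearly linear in $p$. The optimal exponent of $p/n$ in the required ratio is $1/2$ if a single loss is known to be present, and $2$ if only the signs are known.

Our constants are large, so the results describe scaling and do not conflict with the simulations of \citet{M} on a few hundred nodes. The matching upper bounds use a nearest-column rule and a linear test, and we do not claim that NNLS attains them. We do not know whether the factor $\nu^{-1/2}$ in Theorem~\ref{th:corr} or the logarithms in Theorem~\ref{th:cone} are needed. Corollary~\ref{co:locate} remains valid in the presence of further losses, even known ones, but the optimal exponents for several unknown losses may be larger.

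\section{Appendix: Proofs}

\subsection{Proof of Theorem~\ref{th:corr} and Corollary~\ref{co:locate}}

Let $\delta\le\sqrt2$ be the smallest distance $\|u_j-u_k\|_2$ among the $m$ nodes. Since $\|u_j-u_k\|_2^2=2(1-\Sh_{jk})$, the claim is
\begin{equation}\label{eq:pack}
m\delta^2\;\le\;D:=1200\,(n+r)/\sqrt\nu .
\end{equation}
We may assume $\delta>0$ and $m\ge4$. Take the triangulated sphere $T$ of Lemma~\ref{le:tri}, which has at most $n+r$ special vertices called poles. Extend $v\mapsto u_v$ linearly over each triangle and normalize. This gives a continuous map $U$ from $T$ to the unit sphere of $\mathbb R^n$. By Lemma~\ref{le:area}, the images of the triangles have total area $A\le92(n+r)/\sqrt\nu$.

Let $g$ be standard Gaussian and $Z=\{z\in T:g^TU(z)=0\}$. Almost surely $Z$ avoids the vertices, and it is then a disjoint union of simple closed curves. Every component of $T\setminus Z$ contains a vertex, and hence a pole by Lemma~\ref{le:tri}(c) applied to $\pm g$. There are thus at most $n+r$ curves.

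Let $\ell$ be the total length of their images under $U$, summed over the triangles. A non-degenerate spherical triangle lies in a unit two-sphere, on which $g$ vanishes along a uniformly distributed great circle. The expected length of this circle inside the triangle is half the area of the triangle. A degenerate triangle almost surely contributes no length. Hence $\E\ell=A/2$.

The open caps of angular radius $\delta/2$ around the $m$ vectors $u_j$ are disjoint. For each $j$, fix a path in $T$ from $j$ to another of the $m$ nodes, and stop it at the first point $z$ with $\angle(u_j,U(z))=\delta/4$. With probability $\delta/(4\pi)$, the function $g^TU$ has opposite signs at the two ends, and some curve of $Z$ meets the path. The image of that closed curve either stays in the cap around $u_j$, or has length at least $\delta/2$ inside it. The number of $j$ for which this event occurs is therefore at most $n+r+2\ell/\delta$. Taking expectations,
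\[ \frac{m\delta}{4\pi}\;\le\;n+r+\frac A\delta . \]
As $4\pi(\sqrt2+92)<1200$, this proves (\ref{eq:pack}).

For the corollary, number the nodes of $J$ backwards. When $k\ge2$ nodes remain, two of them are within distance $\sqrt{D/k}$ by (\ref{eq:pack}). Give one of them the number $k$ and remove it. Its partner later receives a number $k'<k$. If $f_k$ is the density of $P_k$, then
\[ \sum_kP_k(\hat\jmath=k)\le\int\max_kf_k\le1+\sum_{k=2}^m\int(f_k-f_{k'})_+\le1+\sum_{k=2}^m\frac{\lambda\sqrt{D/k}}{\sqrt{2\pi}}\le1+\lambda\sqrt{2Dm/\pi}. \]
It remains to divide by $m$ and note that $\sqrt{2400/\pi}<28$. \qed

\subsection{Proof of Theorem~\ref{th:cone} and Corollary~\ref{co:test}}

We first show that, for $0<\delta\le1$ and a universal constant $C_1$,
\begin{equation}\label{eq:count}
|\{j:\tau_j\ge\delta\}|\;\le\;C_1\,n\,\delta^{-1/2}\log^2(2n/\delta).
\end{equation}
For each such $j$, the equality case of (\ref{eq:dual}) gives a unit vector $q_j$ with $q_j^Tx_j\ge\delta\|x_j\|_2$ and $q_j^Tx_k\le0$ for all internal $k\ne j$. By (\ref{eq:mean}), some child $i$ of $j$ has $q_j^Tx_i\ge q_j^Tx_j>0$, and this child must be a leaf. Assign $j$ to one such leaf $i$ and put $\alpha_j=q_j^Te_i\in[\delta/\sqrt n,1]$.

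At most one node assigned to $i$ has $x_j=e_i$, since a repeated column has $\tau_j=0$. Discard these at most $n$ nodes. For the others, write
\[ x_j/(1-x_{j,i})=y_j+t_je_i , \]
where $y_j$ is a probability vector with $i$-th entry zero. For distinct $j,k$ assigned to $i$,
\begin{equation}\label{eq:cert}
q_j^Ty_j+\alpha_jt_j\ge\delta\|y_j\|_2,\qquad q_j^Ty_k+\alpha_jt_k\le0 .
\end{equation}
In particular $y_j\ne y_k$, as otherwise (\ref{eq:cert}) would give both $t_j>t_k$ and $t_k>t_j$.

Divide the nodes into classes according to the dyadic intervals containing $\alpha_j$ and $\|y_j\|_2\in[n^{-1/2},1]$. There are at most $\log_2^2(2n/\delta)$ classes. Fix a class and a leaf $i$ to which $M\ge3$ of its nodes are assigned. Number these nodes modulo $M$ in the cyclic order of their edges around $i$. Put
\[ \ell_k=\|y_{k+1}-y_k\|_2,\quad v_k=\frac{y_{k+1}-y_k}{\ell_k},\quad s_k=\frac{t_{k+1}-t_k}{\ell_k},\quad\kappa_k=\angle(v_{k-1},v_k), \]
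and let $\Gamma_i=\sum_k\kappa_k$ and $R=\max_k\|y_k\|_2$. By (\ref{eq:cert}),
\[ q_k^T(y_{k\pm1}-y_k)+\alpha_k(t_{k\pm1}-t_k)\le-\delta R/2 . \]
Divide these two inequalities by $\ell_k$ and $\ell_{k-1}$ respectively and add them. Since $\|v_k-v_{k-1}\|_2\le\kappa_k$,
\[ \frac{\delta R}{2\alpha_k}\Big(\frac1{\ell_{k-1}}+\frac1{\ell_k}\Big)\;\le\;\frac{\kappa_k}{\alpha_k}-(s_k-s_{k-1}). \]
The last term sums to zero around the cycle, and the $\alpha_k$ differ by a factor of at most two. Hence $\delta R\sum_k\ell_k^{-1}\le2\Gamma_i$. Summation by parts gives the classical inequality \citep{Ch}
\[ \sum_k\ell_k=-\sum_ky_k^T(v_k-v_{k-1})\le R\,\Gamma_i . \]
By Cauchy--Schwarz, $M^2\le(\sum_k\ell_k)(\sum_k\ell_k^{-1})\le2\Gamma_i^2/\delta$. Sum over the leaves, using Lemma~\ref{le:curv} and allowing two nodes for each leaf with $M\le2$. The class has at most $2n+1800\pi n\sqrt{2/\delta}$ nodes, and (\ref{eq:count}) follows.

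Now take $\delta=C(n/m)^2\log^4(2m)$ with $C$ large. If $\delta\ge1$ there is nothing to prove, since $\tau_j\le1$. Otherwise $\delta\ge(n/m)^2$ gives $\log(2n/\delta)\le2\log(2m)$, so the right side of (\ref{eq:count}) is at most $4C_1m/\sqrt C<m$. This proves the theorem.

The mean under $H_j$ that is closest to $\lambda\sigma u_j$ lies at distance $\lambda\sigma\tau_j$ from it. The Neyman--Pearson lemma thus bounds the power by $\Phi(\Phi^{-1}(\eta)+\lambda\tau_j)\le\eta+\lambda\tau_j$. The first bound is attained by rejecting when $q_j^T\mb Y>-\sigma\Phi^{-1}(\eta)$, or at random if $\tau_j=0$. The corollary follows on taking $m=\lceil p/2\rceil$. \qed

\subsection{Proof of Theorem~\ref{th:sharp}}

(a) Every internal node has $x=(e_0+y)/2$, where $y$ is a probability vector on the three other leaves of its copy. The entry of $u$ at leaf $0$ is thus $u^{(0)}\ge2^{-1/2}$, so all correlations are at least $1/2$. In each copy, $y$ runs through all $(2^d+1)(2^d+2)/2$ probability vectors with entries in $2^{-d}\mathbb Z$. Let $J$ contain one node for each of them in each copy, so that $|J|\ge p/2$.

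Since $e_0+y=u/u^{(0)}$, any two nodes satisfy $\|y-y'\|_2\le4\|u-u'\|_2$. For distinct nodes of $J$, the value of $\|y-y'\|_2^2$ is at least $2\cdot4^{-d}$ within a copy and at least $2/3$ across copies. Together with $4^{-d}\ge n/(4p)$, this gives the upper bound on the correlations.

Under $P_j$, node $k$ is preferred to $j$ with probability at most $\exp(-\lambda^2\|u_j-u_k\|_2^2/8)$. In the triangular lattice of one copy, at most $6t$ points are $t$ steps away from a given point, and they lie at distance at least $t2^{-d}$ from it. Hence
\[ P_j(\hat\jmath\ne j)\le\sum_{t\ge1}6t\exp\Big(-\frac{\lambda^2t^2n}{512\,p}\Big)+p\exp\Big(-\frac{\lambda^2}{192}\Big), \]
which is at most $0.1$ for the stated $\lambda$.

(b) Call the leaves of one copy $0,\ldots,4$, with leaf $4$ above the drawing. Put $h=2^{-d}$ and
\[ y(s,t)=(1-s)(1-t)e_1+(s+t-2st)e_2+st\,e_3 . \]
This function is symmetric and affine in each argument. By induction, every triple therefore has vectors $(e_0+y)/2$ with $y=y(s,s),\,y(s,t),\,y(t,t)$ for a dyadic interval $[s,t]$, and each round halves the intervals. The target nodes thus have
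\[ x(t)=e_4/2+e_0/4+y(t,t)/4,\qquad t=h,2h,\ldots,1-h . \]
There are $B(2^d-1)\ge p/7$ of them. Every internal node has $u^{(0)}\ge6^{-1/2}$, which gives the bound on the correlations.

For the target with parameter $s$, let
\[ q=\tfrac12(1+h^2)\,e_4-(1+s^2)\,e_1-\big(1-s(1-s)\big)\,e_2-\big(1+(1-s)^2\big)\,e_3 . \]
Then $\|q\|_2\le4$ and $q^Tx(t)=(h^2-(t-s)^2)/4$. This equals $h^2/4$ at $t=s$ and is non-positive at the other targets of the copy. All remaining internal nodes send no flow to leaf $4$, so they have $q^Tx\le0$. By (\ref{eq:dual}) and $h\ge n/(2p)$, the target has $\tau_j\ge h^2/16\ge(n/p)^2/64$. \qed

\subsection{Proof of Theorem~\ref{th:compat}}

Let $A_j$ be the set of leaves among the children of $j$. Equal splitting gives
\[ u_j=\sum_k\gamma^{(j)}_ku_k+t_j\mb 1_{A_j}, \]
where $t_j>0$ and $\gamma^{(j)}\ge0$ is supported on the internal children of $j$. All entries are non-negative, so the sum over $k$ has norm at most one. The Positive Eigenvalue Condition then gives $\|\gamma^{(j)}\|_1\le\nu^{-1/2}$.

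For each non-empty set $A$ that occurs, put into $J_0$ one node that maximizes $t_j$ subject to $A_j=A$. At most $n$ of these sets have one element. Those with two elements are the edges of a simple planar graph on the leaves, so there are at most $3n$. By Lemma~\ref{le:euler}(a), at most $2n$ are larger. Thus $|J_0|\le6n$.

Let $j\in S\setminus J_0$. If $A_j$ is empty, put $\beta=e_j-\gamma^{(j)}\in\mathbb R^p$. Otherwise take $k\in J_0$ with $A_k=A_j$ and put
\[ \beta=e_j-\gamma^{(j)}-(t_j/t_k)\big(e_k-\gamma^{(k)}\big). \]
In both cases $\mb X\beta=0$ and $\beta_j\ge1$. The other entries have $\ell_1$-norm at most $1+2\nu^{-1/2}\le L$. Hence $\phi(L,S)=0$. \qed

\subsection{Proof of Theorem~\ref{th:pred}}

Apply (\ref{eq:pack}) with $1/n$ in place of $\nu$. For $\delta\le2$, the vectors $u_k$ of the internal nodes can be covered by $1200n^{3/2}\delta^{-2}$ balls of radius $\delta$. Dudley's entropy bound \citep{BLM} gives
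\[ \E\max_k|u_k^T\varepsilon|/\sigma\;\le\;1+C\int_0^2\sqrt{\log(1200n^{3/2}\delta^{-2})}\,d\delta , \]
which is of order $\sqrt{\log(2n)}$. The maximum is a $1$-Lipschitz function of $\varepsilon/\sigma$, so it exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Thus $\max_k|u_k^T\varepsilon|\le K\sigma$ with probability at least $1-\eta$.

Put $\Delta=\|\mb X(\hat\beta-\beta^*)\|_2/\sqrt n$. The Positive Eigenvalue Condition gives $\sqrt\nu\|\hat\beta\|_1\le\Delta+\|\beta^*\|_1$. Since $\mb X\hat\beta$ is the projection of $\mb Y$ onto a convex set containing $\mb X\beta^*$,
\[ \Delta^2\le\frac{\varepsilon^T\mb X(\hat\beta-\beta^*)}n\le\frac{K\sigma}{\sqrt{\nu n}}\big(\Delta+2\|\beta^*\|_1\big)\le\frac{\Delta^2}2+\frac{K^2\sigma^2}{2\nu n}+\frac{2K\sigma\|\beta^*\|_1}{\sqrt{\nu n}} \]
on this event. Rearranging gives the claim. \qed

\subsection{Lemmata}

\begin{lemma}\label{le:tri}
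Assume that the network becomes planar after deleting $r$ edges and that the $x_v$ take at least four values. The nodes can be grouped into the vertices of a simple triangulation $T$ of the two-sphere, with at most $n+r$ vertices called poles, such that the following hold.
\begin{enumerate}
\item[(a)] Nodes in the same vertex have the same vector $x_v$, and adjacent vertices have different vectors.
\item[(b)] Every leaf lies in a pole. The vector of a vertex that is not a pole is a convex combination of the vectors of its neighbours.
\item[(c)] For every $g\in\mathbb R^n$, each component of the subgraph induced by $\{v:g^Tx_v>0\}$ contains a pole.
\end{enumerate}
\end{lemma}

\begin{proof}
Delete the $r$ edges, keeping the vectors $x_v$ unchanged, and repeat the following step. If an edge joins two equal vectors, contract it and merge parallel edges. Otherwise, if possible, add an edge that keeps the graph simple and planar. The process ends with a maximal planar graph on at least four vertices, which is a triangulation satisfying (a).

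Call a vertex a pole if it contains a leaf or the tail of a deleted edge. By acyclicity, any other vertex contains an internal node none of whose children lies in that vertex. These children lie in neighbouring vertices, so (\ref{eq:mean}) gives (b).

For (c), consider the vertices of the component that maximize $g^Tx_v$, and among them take one that maximizes $\|x_v\|_2$. Suppose that it is not a pole. The neighbours with positive weight in (b) must then have the same value of $g^Tx_v$, and so lie in the component. By (a) and strict convexity of the squared norm, one of them has a larger norm. This is a contradiction.
\end{proof}

\begin{lemma}\label{le:area}
In the setting of Lemma~\ref{le:tri}, assume the Positive Eigenvalue Condition with $\nu>0$. Let $A$ be the sum, over the triangles $abc$ of $T$, of the areas of the spherical triangles $u_au_bu_c$. Then $A\le92(n+r)/\sqrt\nu$.
\end{lemma}

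\begin{proof}
Let $\Theta_v$ be the sum of the spherical angles at vertex $v$. These angles are defined by Lemma~\ref{le:tri}(a). The area of a spherical triangle is its angle sum minus $\pi$. This includes degenerate triangles, whose angles are $0,0,\pi$ because all vectors are non-negative. A triangulation with $V$ vertices has $2V-4$ triangles, so
\begin{equation}\label{eq:gb}
A=4\pi+\sum_v(\Theta_v-2\pi).
\end{equation}

\emph{Vertices without a leaf.} The point of smallest norm in the convex hull of the $u_k$, for $k$ internal, has norm at least $\sqrt\nu$. Normalizing it and perturbing slightly gives a unit vector $h$ with positive entries and $h^Tu_k\ge\sqrt\nu/2$ for all internal $k$. Put
\[ f_g(v)=g^Tx_v/h^Tx_v . \]
For almost every $g\in h^\perp$, adjacent vertices have different values. Let $c_v(g)$ be the number of sign changes of $f_g-f_g(v)$ around the neighbours of $v$. If $v$ is not a pole, then $f_g(v)$ is a convex combination of neighbouring values, so $c_v(g)\ge2$. Put $\tilde c_v=c_v$ at the poles and $\tilde c_v=c_v-2$ elsewhere. By Lemma~\ref{le:euler}(b), for almost every $g\in h^\perp$,
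\begin{equation}\label{eq:index}
\tilde c_v(g)\ge0\ \mbox{ for all } v,\qquad\sum_v\tilde c_v(g)\le2(n+r).
\end{equation}

Let $g_v$ be standard Gaussian in $u_v^\perp$. Then $f_{g_v}(v)=0$, and a triangle with angle $\theta$ at $v$ produces a sign change with probability $\theta/\pi$. Thus $\E c_v(g_v)=\Theta_v/\pi$.

Projecting $g_v$ orthogonally onto $h^\perp$ changes $f_{g_v}$ by a constant and leaves $c_v$ unchanged. As a map from $u_v^\perp$ to $h^\perp$, this projection is a contraction with Jacobian $h^Tu_v$. The density of the projected vector is therefore at most $1/h^Tu_v$ times that of a standard Gaussian vector $g'$ in $h^\perp$. If $v$ contains no leaf, it follows that
\[ \Theta_v-2\pi\;\le\;\pi\,\E\tilde c_v(g_v)\;\le\;2\pi\nu^{-1/2}\,\E\tilde c_v(g'). \]
By (\ref{eq:index}), these vertices contribute at most $4\pi(n+r)/\sqrt\nu$ to (\ref{eq:gb}).

\emph{Vertices with a leaf.} Let $\xi$ be uniform on $\{0,1\}^n$, let $g$ be an independent standard Gaussian vector, and put $f(v)=(\xi\circ g)^Tx_v$. Consider a triangle $iab$ in which $i$ is a leaf. Call its corner at $i$ \emph{marked} if $\xi_i=0$ and $f(a)f(b)<0$.

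The angle $\theta\le\pi/2$ of this corner is the angle between the non-zero vectors $y,z$ obtained from $x_a,x_b$ by setting entry $i$ to zero. The parallelogram spanned by $\xi\circ y$ and $\xi\circ z$ has area
\[ W_\xi=\Big(\sum_{k<l}\xi_k\xi_l\,(y_kz_l-y_lz_k)^2\Big)^{1/2}\;\le\;W:=\|y\|_2\|z\|_2\sin\theta . \]
This area is independent of $\xi_i$. From $\E W_\xi^2=W^2/4$ we get $\E W_\xi\ge W/4$. Given $\xi$ with $\xi_i=0$, the corner is marked with probability at least $W_\xi/(\pi\|y\|_2\|z\|_2)$, since an angle is at least its sine. The unconditional probability is thus at least $\sin\theta/(8\pi)\ge\theta/(4\pi^2)$.

Consider the components of $\{f>0\}$, the components of $\{f<0\}$, and the single vertices $i$ with $\xi_i=0$. These sets are disjoint and connected, and each contains a pole, so there are at most $n+r$. A triangle has at most one marked corner, and it then meets three of the sets. Place a new vertex in each such triangle, join it to the three corners, and contract the sets. Lemma~\ref{le:euler}(a) shows that at most $2(n+r)$ corners are marked. Taking expectations gives $\sum_{i=1}^n\Theta_i\le8\pi^2(n+r)$.

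Insert both bounds into (\ref{eq:gb}). The claim follows from $n\ge2$, $\nu\le1$ and $4\pi+8\pi^2<92$.
\end{proof}

\begin{lemma}\label{le:curv}
Fix a drawing of a planar network. Let $J_1,\ldots,J_n$ be disjoint sets, where $J_i$ is empty or consists of at least three parents $j$ of leaf $i$ with $x_j\ne e_i$. For $j\in J_i$ put $y_j=(x_j-x_{j,i}e_i)/(1-x_{j,i})$, and assume that these vectors are distinct within $J_i$. Let $\Gamma_i$ be the sum of the turning angles of the closed polygon that visits them in the cyclic order of the edges at $i$. Then $\sum_i\Gamma_i\le1800\pi n$.
\end{lemma}

\begin{proof}
Let $\xi\in\{0,1\}^n$ have independent entries, each zero with probability $\omega=1/150$, and let $g$ be an independent standard Gaussian vector. \emph{Keep} the nodes with $\xi^Tx_v>0$, and for these put
\[ z_v=(\xi\circ x_v)/\xi^Tx_v,\qquad f(v)=g^Tz_v . \]
At a kept internal node, $f$ is a convex combination of its values at the kept children. Let $b\in J_i$ have cyclic neighbours $a,c$ in $J_i$. Call $b$ \emph{marked} if $\xi_i=0$, the nodes $a,b,c$ are kept, and $f(b)$ is strictly above both or strictly below both of $f(a),f(c)$.

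\emph{At most $2n$ nodes are marked.} Take the plane graph induced by the kept nodes. For each $i$ with $\xi_i=0$ and at least three kept nodes in $J_i$, join these nodes by a cycle, drawn alongside their removed edges to $i$. The cycle bounds a face, and each marked node of $J_i$ gives an extremal corner of that face in the sense of Lemma~\ref{le:euler}.

Treat each connected component as a separate plane multigraph. Suppose that it contains $n_1$ kept leaves and $n_0$ of the new cycles. Contract the edges whose ends have equal values of $f$, and delete loops. The marked corners survive, and they lie in at most $n_0$ faces. If no edge remains, there are no marked corners.

Otherwise, consider a vertex that contains no leaf. By acyclicity, it contains a node whose kept children all lie in other vertices. It therefore has both a higher and a lower neighbour, so $c_v\ge2$. Lemma~\ref{le:euler}(b) gives $\sum_F(d_F-2)\le2n_1$, with all terms non-negative. The component thus has at most $2n_1+2n_0$ marked corners. Summing over the components gives at most $2n$.

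\emph{A node with turning angle $\kappa$ is marked with probability at least $\omega\kappa/(6\pi)$.} Let $a,b,c\in J_i$ be as above and condition on $\xi_i=0$. Let $H$ be the span of $y_b-y_a$ and $y_c-y_b$. Its elements have sum zero and $i$-th entry zero. Define on $H$ the linear map
\[ Gw=(\xi^Ty_b)\,\xi\circ w-(\xi^Tw)\,\xi\circ y_b . \]
If $a,b,c$ are kept, then $z_b-z_a$ and $z_c-z_b$ are positive multiples of $G(y_b-y_a)$ and $G(y_c-y_b)$. With $\zeta=\mb 1-\xi$,
\[ Gw-w=-\zeta\circ w-(\zeta^Ty_b)\,\xi\circ w+(\zeta^Tw)\,\xi\circ y_b . \]
We have $\E(\zeta^Ty_b)^2\le\E\zeta^Ty_b=\omega$ and $\E(\zeta^Tw)^2=\omega(1-\omega)\|w\|_2^2$. Each of the three terms thus has mean squared norm at most $\omega\|w\|_2^2$. As $\dim H\le2$, the squared Frobenius norm of $G-I$ on $H$ has mean at most $18\omega$. It exceeds $1/4$ with probability at most $72\omega$.

Each of $a,b,c$ fails to be kept with probability at most $\omega$. With conditional probability at least $1-75\omega=1/2$, all three are therefore kept and the singular values of $G$ lie in $[1/2,3/2]$. Such a map shrinks angles by a factor of at most three. Indeed, it preserves them if $\dim H=1$. If it has singular values $\sigma_1\ge\sigma_2$, the induced map of unit circles has derivative $\sigma_1\sigma_2/\|Gw\|_2^2\ge\sigma_2/\sigma_1$. Given such a $\xi$, node $b$ is marked with probability $\angle(z_b-z_a,z_c-z_b)/\pi\ge\kappa/(3\pi)$.

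Combining the two claims gives $\sum_i\Gamma_i\le12\pi n/\omega=1800\pi n$.
\end{proof}

The last lemma records two standard consequences of Euler's formula. For the second, see \citet{B} and \citet{GGT}. A \emph{corner} of a plane graph is a pair of consecutive edge-ends at a vertex.

\begin{lemma}\label{le:euler}
\emph{(a)} If a simple planar bipartite graph has $k$ vertices on one side, then at most $2k$ vertices on the other side have degree three or more.

\emph{(b)} Take a connected plane multigraph with at least one edge, and a function $f$ on its vertices that differs at the two ends of every edge. Call a corner extremal if $f$ increases along both of its edges or decreases along both, as seen from its vertex. Let $c_v$ count the corners at vertex $v$ that are not extremal, and let $d_F$ count the extremal corners of face $F$. Then $d_F\ge2$, with equality for triangles, and
\[ \sum_v(c_v-2)+\sum_F(d_F-2)=-4 . \]
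\end{lemma}

\begin{proof}
A simple planar bipartite graph has at most twice as many edges as vertices. If $t$ vertices on the other side have degree at least three, then $3t\le2(k+t)$, which is (a). In (b), the maximum and the minimum of $f$ along the boundary of a face give two extremal corners, and a triangle has no others. Every corner is counted exactly once in $\sum_vc_v+\sum_Fd_F$, so this sum is twice the number of edges. Euler's formula gives the identity.
\end{proof}

\end{document}
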